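# Learning the Smoothing Parameter Removes the Spurious Minima of Legendre-Regularized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legendre-regularized policies are feasible, smooth and expressive. We ask whether they can be trained to optimality when the decision losses are convex, the contexts share one model, and the only penalty is weight decay. With a fixed smoothing parameter, the answer is negative. For every convex body and every network depth, one two-sample instance has a spurious local minimum for every admissible regularizer and all small weight decays, however wide the network is. We then let the model output the smoothing parameter, and we pair it with an exponentially steep regularizer. For every convex body, all Lipschitz convex losses and every interpolating linear model, the regret of all local minimizers now tends to zero with the weight decay. For smooth losses, perturbed gradient descent reaches regret $\epsilon$ in polynomially many iterations. A variant removes the spurious valleys of wide two-layer ReLU networks. The one additional output is necessary: no continuously differentiable layer with an invertible Jacobian has such a guarantee.

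## 1 Introduction

End-to-end learning under hard constraints composes a model $g_\theta$ with a layer $W:\mathbb R^k\to S$ that takes values in the feasible region. Given contexts $x_1,\dots,x_N$ and convex decision losses $\ell_1,\dots,\ell_N$, one minimizes

$$
\mathcal L_\lambda(\theta)=\operatorname{Reg}(\theta)+\frac\lambda2\|\theta\|^2,\qquad
\operatorname{Reg}(\theta)=\sum_{i=1}^N\Big[\ell_i\big(W(g_\theta(x_i))\big)-\min_S\ell_i\Big].\tag{1}
$$

Lin, Chen and Wang (2026) take $W$ to be the solution map of a linear problem over $S$ with a Legendre regularizer. Their *Legendre-regularized policies* (LRPs) include the logarithmic, entropic and perturbed optimizers. They prove feasibility, smoothness and universal approximation, train on the regret with weight decay, and leave open the effect of the regularizer and its smoothing parameter. Behind this lies a basic question. If the model can represent near-optimal decisions, does local search on (1) find them?

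One might expect so. For a smooth regularizer, $W$ is a diffeomorphism onto the interior of $S$. With an interpolating linear model and $\lambda=0$, every stationary point is then optimal. But a context whose optimal decision lies on the boundary drives its latent parameter to infinity. Through the shared model, it can drag a second context further out, where the gradient is too weak to bring it back.

We show that no admissible regularizer prevents this, and that one additional model output does. The policies we propose are

$$
\pi_\theta(x)=\arg\min_{w\in S}\Big\{-\langle z,w\rangle+\sqrt{1+t^2}\,\big(U(w)+e^{U(w)-\beta}\big)\Big\},\qquad (z,t)=g_\theta(x).
$$

For a polytope, $U$ is the sum of the reciprocal slacks. At a stationary point, the exponential term forces each loss gradient to be nearly a multiple of $\nabla U$. At a local minimizer, the output $t$ forces the multiplier to have the correct sign, up to a small error. Together these give the optimality conditions of the constrained problem.

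Our contributions are the following, where $r=\dim S$.

1. Every admissible Legendre regularizer creates spurious local minima, for linear models and for ReLU networks of any size (Theorem 1).
2. With a learned smoothing parameter, all local minimizers of interpolating linear models are near-optimal, even for nonsmooth losses. The same holds at the bottom of every valley of a wide two-layer ReLU network (Theorem 2).
3. Among layers with full-rank Jacobian, the least latent dimension that allows this guarantee is exactly $r+1$ (Corollary 1).
4. For linear models and smooth losses, the new policies can be trained to any accuracy in polynomially many gradient steps (Corollary 2).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $S^\circ$ for the interior of $S$, and $\psi^*$ for the convex conjugate. The vector $\theta$ collects all weights and biases. If $0\in S^\circ$, then $\gamma$ denotes the gauge of $S$.

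### 1.1 Related Literature

**Constraint layers.** Differentiable optimizers were developed by Amos and Kolter (2017) and Berthet et al. (2020), among others. The closest training guarantees we know are due to Schneider and Kuhn (2026). For their soft-radial projection, stationary points in the latent space are optimal, a global Polyak–Łojasiewicz inequality fails, and bounded iterates approach stationarity. The hidden-convexity theory of Fatkhullin, He and Hu (2024) gives global guarantees. It requires a Lipschitz inverse, which a map from $\mathbb R^r$ to a bounded set cannot have. One can also replace the decision loss by a surrogate (Cutkosky and Orabona 2018; Elmachtoub and Grigas 2022). We keep the objective (1).

**Saturating outputs.** A single sigmoid unit can have spurious minima when the samples outnumber the parameters (Sontag and Sussmann 1989; Auer, Herbster and Warmuth 1996). Softmax policy gradient converges globally in the tabular case (Agarwal et al. 2021), but can fail with linear features (M. Q. Lin et al. 2025). Theorem 1 allows interpolation and covers all admissible regularizers on all convex bodies.

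**Lifts.** Adding a variable to turn bad minima into saddles is the idea behind squared slack variables; Levin, Kileel and Boumal (2025) give a general theory. In our setting the bad points recede to infinity as $\lambda\to0$, so uniform estimates are needed. Input-dependent softmax temperatures have been used for calibration (Neumann, Zisserman and Vedaldi 2018). For two-layer networks we use the spare-neuron argument of Haeffele and Vidal (2017) and the viewpoint of spurious valleys (Venturi, Bandeira and Bruna 2019).

## 2 Policies with a Fixed Smoothing Parameter

Throughout, $S$ is compact and convex, and we identify its affine hull with $\mathbb R^r$, $r\ge1$. Following Lin, Chen and Wang, a closed convex function $\psi$ is *admissible* if the interior of its domain is $S^\circ$, it is strongly convex and essentially smooth, and $\psi^*$ is twice differentiable. Then $W=\nabla\psi^*$ is a homeomorphism onto $S^\circ$ with inverse $\nabla\psi$.

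Their general solution map is $\nabla\psi^*(-Bz)$ with $\operatorname{rank}B=r$. Factor $-B$ as an invertible matrix times a matrix with orthonormal rows. A linear change of the decision variable absorbs the first factor, and a rotation of the output layer absorbs the second. Outputs ignored by the layer play no role below, so we take $W=\nabla\psi^*$.

**Definition 1.** A local minimizer of $\mathcal L_\lambda$ is *persistent* if every point joined to it by a continuous path of constant objective value is also a local minimizer.

### 2.1 Example

Consider a newsvendor with $S=[0,1]$, shortage cost $8$ and holding cost $2$. The demand is $1$ at context $x=1$ and $0$ at context $x=2$. Let $g_\theta(x)=\theta_0+\theta_1x$, which can fit any two latent values. Let $W$ be any $C^1$ map onto $(0,1)$ with $W'>0$. Gradient flow satisfies

$$
\dot\theta_1=8W'(\theta_0+\theta_1)-4W'(\theta_0+2\theta_1)-\lambda\theta_1 .
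$$

This is positive when $\theta_1=0$, so the half-plane $\theta_1\ge0$ is invariant. There the decisions satisfy $w_2\ge w_1$, and $\operatorname{Reg}=8(1-w_1)+2w_2>2$, whereas $\inf\operatorname{Reg}=0$.

Training from $\theta=0$ therefore never beats the best constant order. The argument allows $\lambda=0$, and it is unchanged if $\lambda$ and the smoothing parameter follow piecewise continuous schedules.

### 2.2 Spurious Minima for Every Admissible Regularizer

Fix a closed ball in $S$, of radius $2d_0$, that touches $\partial S$ at a point $p$. Its outer unit normal $e$ at $p$ is the only outer unit normal of $S$ there. Put $q=p-d_0e$, and define the norm

$$
|y|_e=|\langle y,e\rangle|+\|y-\langle y,e\rangle e\|\ \ge\ \|y\|.
$$

Let $f_1(z)=|W(z)-p|_e$ and $f_2(z)=|W(z)-q|_e-d_0$. The next lemma reduces their behavior to one dimension.

**Lemma 1.** *Let $\psi$ be admissible. There are a strictly decreasing function $D$ with $D(R)\to0$ and points $Z_R=R(e+o(1))$, as $R\to\infty$, such that for all large $R$:*

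1. *$f_1(Z_R)=D(R)=-f_2(Z_R)$;*
2. *$f_1(z)\le D(R)$ implies $\|z\|\ge R/2$;*
3. *$f_2(z)\le-D(R)$ implies $\|z\|\le3R$.*

*Proof.* As $w\to p$, essential smoothness gives $\|\nabla\psi(w)\|\to\infty$. Divide the inequality $\langle\nabla\psi(w)-\nabla\psi(w'),w-w'\rangle\ge0$ by this norm. Every limit direction of $\nabla\psi(w)$ is then an outer normal at $p$, and so equals $e$. Choose an open neighborhood $\mathcal N$ of $p$ in which $\nabla\psi/\|\nabla\psi\|$ is within $1/5$ of $e$.

Let $\mathcal C=\{se+y:\ y\perp e,\ \|y\|\le s\}$. Suppose $w,w'\in\mathcal N\cap S^\circ$ and $w'-w=se+y\in\mathcal C$. Since $\|w'-w\|\le\sqrt2\,s$,

$$
\tfrac23s\|\nabla\psi(w)\|\le\langle\nabla\psi(w),w'-w\rangle\le\langle\nabla\psi(w'),w'-w\rangle\le\tfrac43s\|\nabla\psi(w')\|.
$$

Hence

$$
\|\nabla\psi(w)\|\le2\|\nabla\psi(w')\|.\tag{2}
$$

The map $v\mapsto\langle\nabla\psi(p-ve),e\rangle$ is continuous and strictly decreasing on $(0,d_0]$, and it diverges at $0$. Let $D$ be its inverse, and put $u_R=p-D(R)e$ and $Z_R=\nabla\psi(u_R)$. This gives property 1 and $Z_R=R(e+o(1))$.

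Write $w=W(z)$. If $f_1(z)\le D(R)$, then $w\in\mathcal N$ and $w-u_R\in\mathcal C$. So (2) gives $2\|z\|\ge\|Z_R\|\ge R$.

If $f_2(z)\le-D(R)$, then $u_R-w\in\mathcal C$. For $w\in\mathcal N$, (2) gives $\|z\|\le2\|Z_R\|\le3R$. Otherwise $w$ lies in $\{w:\|w-q\|\le d_0\}\setminus\mathcal N$. This is a compact subset of $S^\circ$, on which $\nabla\psi$ is bounded. ∎

A ReLU network of depth $H$ consists of $H$ affine maps separated by ReLU activations. Biases may be present or absent, and $H=1$ is a linear model.

**Theorem 1.** *Fix $S$ and $H\ge1$. Put $\delta=1/(3000H)$ and $X=18H(6H)^H$, and take*

$$
x_1=(X,0),\quad x_2=(16X,1),\quad \ell_1(w)=|w-p|_e,\quad \ell_2(w)=\delta|w-q|_e .
$$

*For every admissible $\psi$ there is $\lambda_0>0$ such that the following hold for all $\lambda\in(0,\lambda_0)$ and all ReLU networks of depth $H$ with hidden widths at least two:*

1. *$\mathcal L_\lambda$ has a persistent local minimizer with $\operatorname{Reg}\ge\delta d_0/2$;*
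2. *from a nonempty open set of parameters, every continuous path along which $\mathcal L_\lambda$ does not increase keeps $\operatorname{Reg}\ge\delta d_0/2$.*

*In contrast, $\min\mathcal L_\lambda\to0$ as $\lambda\to0$.*

*Proof.* Write $z_i=g_\theta(x_i)$. We begin with two facts about the network.

First, let $m=\max\{1,\|\theta\|\}$. Deleting all biases changes each output by at most $Hm^H$. The resulting network is positively homogeneous and $m^H$-Lipschitz. Since $\|x_2-16x_1\|=1$,

$$
\|z_2-16z_1\|\le18Hm^H.\tag{3}
$$

Second, any pair $(z_1,z_2)\ne0$ is realizable. The matrix $G=[\,z_1/X,\ z_2-16z_1\,]$ satisfies $Gx_i=z_i$. With $s=\|G\|_F^{1/H}$, take the first $H-1$ layers to be $sI_2$ and the last to be $s^{1-H}G$, padded with zeros. The contexts are nonnegative, so the activations have no effect, and

$$
\|\theta\|^2\le2H\|G\|_F^{2/H}.\tag{4}
$$

This proves the last assertion of the theorem.

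Put $\varepsilon_R=\lambda(R/X)^{2/H}$. Let $R$ be the largest power of two satisfying

$$
D(R/2)-D(R)\ge8H\varepsilon_R.\tag{5}
$$

Each fixed large $R$ satisfies (5) once $\lambda$ is small. For fixed $\lambda$, (5) fails for all large $R$. Thus $R$ exists for small $\lambda$, and $R\to\infty$ as $\lambda\to0$. Maximality and the bound $1-4^{-1/H}\ge3/(4H)$ give

$$
D(R)-D(2^jR)\le8H\sum_{i=1}^j\varepsilon_{2^iR}\le11H^2\varepsilon_{2^jR}\qquad(j\ge0).\tag{6}
$$

In particular, $\delta[D(R)-D(16R)]\le H\varepsilon_R$.

Define

$$
\Omega=\{\theta:f_2(z_2)\ge-D(R)\},\qquad\Sigma=\{\theta:f_2(z_2)=-D(R)\},
$$

and put $b=D(R)+\delta(d_0-D(R))$. Realize $(z_1,z_2)=(Z_R,Z_{16R})$ by a parameter $\bar\theta\in\Omega$ as above. Since $Z_{16R}-16Z_R=o(R)$, we have $\|G\|_F\le2R/X$ for small $\lambda$. By (4), the weight decay term is at most $4H\varepsilon_R$. Therefore

$$
\mathcal L_\lambda(\bar\theta)\le b+5H\varepsilon_R.
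$$

We claim that $\mathcal L_\lambda\ge b+7H\varepsilon_R$ on $\Sigma$. Equivalently,

$$
f_1(z_1)+\tfrac\lambda2\|\theta\|^2\ge D(R)+7H\varepsilon_R\qquad(\theta\in\Sigma).\tag{7}
$$

If $f_1(z_1)>D(R/2)$, this follows from (5). Otherwise, since $f_1>0$, there is $j\ge0$ with $D(2^jR)<f_1(z_1)\le D(2^{j-1}R)$. Lemma 1 gives $\|z_1\|\ge2^{j-2}R$ and $\|z_2\|\le3R$, so $\|z_2-16z_1\|\ge2^jR$. For $R>18H$, (3) yields

$$
\tfrac\lambda2\|\theta\|^2\ge\tfrac\lambda2\Big(\frac{2^jR}{18H}\Big)^{2/H}=18H^2\varepsilon_{2^jR}.
$$

Together with (6), this proves (7).

It follows that the set $\{\theta\in\Omega:\mathcal L_\lambda<b+7H\varepsilon_R\}$ is nonempty and open, and that no path of nonincreasing objective value leaves it. By coercivity, $\mathcal L_\lambda$ attains its minimum over $\Omega$. Every minimizer lies in this open set and is therefore a persistent local minimizer. Finally, $\operatorname{Reg}\ge\delta(d_0-D(R))\ge\delta d_0/2$ on $\Omega$ for small $\lambda$. ∎

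The proof also applies to the soft-radial projection $W(z)=\mathsf r(\|z\|^2)\,z/\max\{1,\gamma(z)\}$, where $\mathsf r$ increases strictly to $1$. If $\langle a,w\rangle\le1$ supports $S$ at $p$, the three properties of Lemma 1 hold with $f_1=1-\langle a,W\rangle$, $f_2=\gamma(W)-1$, $D(R)=1-\mathsf r(R^2)$ and $Z_R=Rp/\|p\|$.

### 2.3 Arbitrary Layers with Invertible Jacobian

If the losses may depend on the layer and on $\lambda$, no Legendre structure is needed.

**Proposition 1.** *Let $W:\mathbb R^r\to S$ be $C^1$ with everywhere invertible Jacobian. Take the model $z_i=\Theta x_i$ with $x_1=(1,0)$ and $x_2=(2,1)$. For every $\lambda>0$ there are convex $1$-Lipschitz losses for which $\mathcal L_\lambda$ has a strict local minimizer with $\operatorname{Reg}\ge\operatorname{diam}(S)/8$.*

*Proof.* Let $c$ have norm $1/4$ and be parallel to a diameter of $S$. Let $z_0$ minimize $\langle c,W(z)\rangle+\frac\lambda2\|z\|^2$, so that $DW(z_0)^\top c=-\lambda z_0$. Put $w_0=W(z_0)$ and

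$$
\ell_1(w)=3\langle c,w\rangle+\tfrac1{16}\|w-w_0\|,\qquad \ell_2(w)=-\langle c,w\rangle+\tfrac1{16}\|w-w_0\|.
$$

The weight decay term is $\frac\lambda2(\|z_1\|^2+\|z_2-2z_1\|^2)$. At $z_1=z_2=z_0$ its gradient is $\lambda(3z_0,-z_0)$, which cancels the gradient of the linear terms. The two norm terms grow linearly in every direction, because $DW(z_0)$ is invertible. So this point is a strict local minimizer. Comparing $w_0$ with the endpoints of the diameter gives $\operatorname{Reg}\ge(\frac14-\frac2{16})\operatorname{diam}S$. ∎

## 3 Policies with a Learned Smoothing Parameter

After translating and scaling, assume that $S$ lies in the unit ball and contains the ball of radius $\varrho$ about the origin.

### 3.1 Reciprocal Barriers

**Definition 2.** Let $\kappa\ge1$. A $C^\infty$ function $U:S^\circ\to[1,\infty)$ that diverges at $\partial S$ is a *$\kappa$-reciprocal barrier* if:

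1. $\nabla^2U\succeq I/\kappa$, and $\|D^jU\|\le\kappa U^{j+1}$ for $1\le j\le4$;
2. $U^2\le\kappa(1+\|\nabla U\|)$;
3. $\langle\nabla U(w),u-w\rangle\le\kappa U(w)$ for all $w\in S^\circ$ and $u\in S$.

**Polytopes.** Let $S=\{w:\langle a_j,w\rangle\le1,\ j\le m\}$, with slacks $s_j=1-\langle a_j,w\rangle$. Then $U=\sum_j1/s_j$ qualifies with $\kappa=\max\{24\varrho^{-4},2m^2\}$.

Indeed, $\|a_j\|\le1/\varrho$ and $s_j\le2/\varrho$, and $\max_j\langle a_j,h\rangle\ge\|h\|$ for all $h$. These give $U\ge1$ and condition 1. Condition 2 follows from $\|\nabla U\|\ge\langle\nabla U,w\rangle\ge U^2/m-U$. The left side of condition 3 equals $\sum_j(s_j(w)-s_j(u))/s_j(w)^2\le U(w)$.

**General convex bodies.** We use a regularized distance, as in Lieberman (1985). Let $Y$ have a smooth density supported in the unit ball, and put

$$
\Gamma(w,d)=d+\mathbb E\,\gamma\big(w+\tfrac\varrho2dY\big).
$$

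This function is convex and positively homogeneous. For $d>0$ it is smooth, its $j$-th derivatives are $O(d^{1-j})$, and $\partial_d\Gamma\in[\frac12,\frac32]$. Hence the equation $\Gamma(w,d(w))=1$ defines a smooth concave function $d:S^\circ\to(0,1]$. It vanishes at the boundary and satisfies $\|D^jd\|=O(d^{1-j})$.

Take $U=1/d+\|w\|^2/2$. Condition 1 holds for some $\kappa$. Euler's identity gives $-\langle\nabla d,w\rangle\ge\frac23-d$, which yields condition 2. Concavity gives $-\langle\nabla d,u-w\rangle\le d$, which yields condition 3.

### 3.2 The Policy Class

Fix a $\kappa$-reciprocal barrier $U$ and a number $\beta\ge2\kappa$. Write $\omega=e^{U-\beta}$ and $\psi=U+\omega$. Then

$$
\nabla\psi=(1+\omega)\nabla U,\qquad\nabla^2\psi=(1+\omega)\nabla^2U+\omega\nabla U\nabla U^\top.\tag{8}
$$

Thus $\psi$ is admissible. Define the layer $W:\mathbb R^{r+1}\to S^\circ$ by

$$
W(z,t)=\arg\min_w\{-\langle z,w\rangle+\tau(t)\psi(w)\}=\nabla\psi^*\big(z/\tau(t)\big).\tag{9}
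$$

With $\tau(t)=\sqrt{1+t^2}$, this layer is $C^\infty$, maps onto $S^\circ$, and has a Jacobian of rank $r$ everywhere.

It is also Lipschitz. We have $\|\partial_zW\|\le\kappa$ and $\|\partial_tW\|\le\|v\|$, where $v=(\nabla^2\psi)^{-1}\nabla\psi$. By (8),

$$
\|v\|^2/\kappa+\tfrac{\omega}{1+\omega}\langle\nabla U,v\rangle^2\le\langle\nabla U,v\rangle .
$$

So $\|v\|^2\le\kappa/2$ where $U\ge\beta$, and $\|v\|\le\kappa^2\beta^2$ elsewhere. Setting $t=0$ recovers an ordinary LRP, so universal approximation is preserved.

### 3.3 Resulting Landscape

**Assumption 1.** The losses are convex and $1$-Lipschitz on $S$, the layer is (9), and one of the following holds for some $\sigma\in(0,1]$.

(a) *Linear model.* We have $g_\theta(x_i)=J_i\theta$ with $\|J_i\|\le1$, and the stacked matrix $J$ satisfies $JJ^\top\succeq\sigma^2I$. Here $\tau(t)=\sqrt{1+t^2}$.

(b) *Two-layer network.* We have $g_\theta(x)=\sum_{j=1}^np_j\langle v_j,x\rangle_+$ with $n\ge N(r+2)$ and $\|x_i\|\le1$. There are unit vectors $\bar v_1,\dots,\bar v_N$ for which the matrix $(\langle\bar v_j,x_i\rangle_+)_{ij}$ has least singular value at least $\sigma$. Here $\tau(t)=1+|t|$.

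Case (a) includes kernel and random-feature models. In case (b), a suitable $\sigma$ exists whenever the contexts are nonzero and pairwise non-parallel. The functions $v\mapsto\langle v,x_i\rangle_+$ then have distinct kinks and are linearly independent. Repeated contexts can be merged by averaging their losses.

Call $\theta$ an *approximate local minimizer* if, for some $\|\Delta\|\le1$, it locally minimizes

$$
\theta'\mapsto\mathcal L_\lambda(\theta')+\lambda\langle\Delta,\theta'\rangle+\lambda\|\theta'-\theta\|^2.
$$

Every local minimizer qualifies. For $C^2$ losses, so does every point with $\|\nabla\mathcal L_\lambda\|\le\lambda$ and $\nabla^2\mathcal L_\lambda\succeq-\lambda I$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $L\ge\beta$ and $0<\lambda\le L^{-6}e^{-2(L-\beta)}$. Let $\theta$ be an approximate local minimizer in case (a), or a persistent local minimizer in case (b). Then*

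$$
\operatorname{Reg}(\theta)\le C/L,\qquad C=2^{16}\kappa^4N^5\sigma^{-4}.
$$

For a fixed layer, the worst such $\theta$ has regret $O(1/\log(1/\lambda))$. Choosing $\beta=L=\lambda^{-1/6}$ gives regret $O(\lambda^{1/6})$.

We first collect what local minimality provides. Write $(z_i,t_i)=g_\theta(x_i)$, $\tau_i=\tau(t_i)$, $y_i=z_i/\tau_i$ and $w_i=\nabla\psi^*(y_i)$. Put $A=\sqrt N/\sigma$.

**Lemma 2.** *For $\theta$ as in Theorem 2, there are $\rho\ge1$, $E\in(0,\lambda\rho^2]$ and $\xi_1,\dots,\xi_N\in\mathbb R^r$ such that, with $\mu_i=\langle\xi_i,y_i\rangle$:*

1. *$c_i:=-\tau_i\nabla^2\psi(w_i)\xi_i$ belongs to $\partial\ell_i(w_i)$;*
2. *$\|z_i\|\le\rho$, $\tau_i\le\rho$ and $\|\xi_i\|\le AE/\rho$;*
3. *if $\rho\ge8$, then $\max_i\mu_i\ge E/(2N)$;*
4. *$-\tau_i\mu_i\le12A^2E\,(T\tau_i/\rho+T^{-2})$ for every $T\ge1$.*

Here $\mu_i$ is the derivative of the $i$-th loss with respect to its smoothing parameter. Property 4 is the sign information that a fixed smoothing parameter does not supply.

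*Proof. Case (a).* Put $\rho=1+\|\theta\|$, $E=\lambda\rho^2$ and $\Lambda=3\lambda/\sigma^2$. Let $J_i^\dagger$ be the $i$-th column block of $J^\top(JJ^\top)^{-1}$, so $\|J_i^\dagger\|\le1/\sigma$. Define

$$
(\xi_i,\eta_i)=\lambda(J_i^\dagger)^\top(\theta+\Delta)\in\mathbb R^r\times\mathbb R .
$$

This vector has norm at most $\lambda\rho/\sigma$, which gives property 2.

The perturbation $\theta+J_i^\dagger h$ moves the $i$-th output by $h$ and fixes the others. Hence $h=0$ locally minimizes

$$
\ell_i\big(W((z_i,t_i)+h)\big)+\langle(\xi_i,\eta_i),h\rangle+\tfrac\Lambda2\|h\|^2.
$$

Substitute $(z_i,t_i)+h=(\tau(t)\nabla\psi(w),t)$. The loss becomes $\ell_i(w)$, and the other terms are smooth. The first-order condition in $w$ is property 1. The loss does not depend on $t$, so the first- and second-order conditions in $t$ apply:

$$
\mu_it_i/\tau_i+\eta_i=0,\qquad \mu_i/\tau_i^3+\Lambda\big(1+\|y_i\|^2t_i^2/\tau_i^2\big)\ge0.\tag{10}
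$$

If $|t_i|\ge1/T$, the first relation gives $|\mu_i|\le2T|\eta_i|\le2TAE/\rho$. If $|t_i|<1/T$, then $\tau_i^4\le4$, and the second gives

$$
-\tau_i\mu_i\le4\Lambda(1+\rho^2/T^2)=12\sigma^{-2}E(\rho^{-2}+T^{-2}).
$$

Either bound implies property 4.

Minimality along $\ker J$ shows that $\theta+\Delta$ lies in the row space of $J$. The orthogonal projector onto that space is $\sum_iJ_i^\dagger J_i$. Using (10),

$$
\lambda\langle\theta+\Delta,\theta\rangle=\sum_i\big(\langle\xi_i,z_i\rangle+\eta_it_i\big)=\sum_i\mu_i/\tau_i .
$$

The left side is at least $\lambda(\rho-1)(\rho-2)$, which is at least $E/2$ for $\rho\ge8$. This proves property 3.

*Case (b).* Suppose more than $N(r+1)$ neurons $(p_j,v_j)$ are nonzero. Their contributions to the $N$ outputs then satisfy a linear relation with coefficients $b_j$, at least one of which we may take negative. Scale neuron $j$ by $\sqrt{1+sb_j}$. The outputs stay fixed, and the penalty is affine in $s$. By local minimality it is constant. Increase $s$ until a neuron vanishes. By persistence, the new point is again a local minimizer. Repeating this, we may assume that $N$ neurons are zero.

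Put $\rho=1+\|\theta\|^2/2$ and $E=\lambda\rho$. Then $\|z_i\|\le\rho$ and $\tau_i\le\rho$.

Take any $\alpha\in\mathbb R$, $h_i\in\mathbb R^r$ and $k_i\ge0$. Let $\varsigma_i=\pm1$ be the sign of $t_i$, chosen arbitrarily if $t_i=0$. There are vectors $\bar p_j$ with

$$
\sum_j\bar p_j\langle\bar v_j,x_i\rangle_+=(h_i,\varsigma_ik_i),\qquad\sum_j\|\bar p_j\|\le A\sum_i(\|h_i\|+k_i).
$$

For small $s>0$, scale the existing neurons by $\sqrt{1+s\alpha}$. Let the zero neurons compute $s\bar p_j\langle\bar v_j,x\rangle_+$, with input and output weights of equal norm. At $s=0$, the right derivative of $y_i$ is $(h_i+(\alpha-k_i)y_i)/\tau_i$.

For $c_i\in\partial\ell_i(w_i)$, define $\xi_i$ by property 1. Local minimality gives

$$
\max_{c_i\in\partial\ell_i(w_i)}\ \sum_i\big[-\langle\xi_i,h_i\rangle+(k_i-\alpha)\mu_i\big]+\lambda\alpha(\rho-1)+\lambda A\sum_i(\|h_i\|+k_i)\ \ge\ 0 .
$$

The expression is convex in $(\alpha,h,k)$ and affine in $(c_i)$, which ranges over a compact convex set. By the minimax theorem, one choice of $(c_i)$ works for all $(\alpha,h,k)$. For that choice,

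$$
\|\xi_i\|\le\lambda A,\qquad\mu_i\ge-\lambda A,\qquad\sum_i\mu_i=\lambda(\rho-1).
$$

Properties 2–4 follow. ∎

*Proof of Theorem 2.* Since $\operatorname{Reg}\le2N$, we may assume $L\ge256N\kappa^3A$. Take $\rho$ and $E$ from Lemma 2, and put

$$
T=\max\{L,\ \beta+\log(4\rho)\}.
$$

We show that each regret is $O(TE)$ and then that $E=O(T^{-2})$. We drop the sample index when it is fixed.

*Step 1: the subgradients are nearly parallel to $\nabla U$.* For every sample,

$$
\tau(1+\omega)(1+\|\nabla U\|)\le4\rho.\tag{11}
$$

If $\|\nabla U\|\ge1$, the left side is at most $2\|z\|$ by (8). Otherwise $U\le\sqrt{2\kappa}\le\beta$, so $\omega\le1$ and the left side is at most $4\tau$. In particular, (11) gives $U\le T$ and $\|\nabla U\|\le\kappa T^2$.

By Definition 2, $\|\nabla^2U\|\le\kappa^2U(1+\|\nabla U\|)$. Combining this with (8), (11) and Lemma 2,

$$
\Big\|c+\frac{\omega}{1+\omega}\tau\mu\nabla U\Big\|=\tau(1+\omega)\|\nabla^2U\,\xi\|\le4\kappa^2ATE.\tag{12}
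$$

*Step 2: each regret is $O(TE)$.* For $u\in S$, convexity and (12) give

$$
\ell(w)-\ell(u)\le\langle c,w-u\rangle\le8\kappa^2ATE+\frac{\omega}{1+\omega}\tau\mu\langle\nabla U,u-w\rangle.
$$

If $\mu\ge0$, then $\tau\mu=\langle\xi,z\rangle\le AE$. Condition 3 of Definition 2 then bounds the last term by $\kappa ATE$.

If $\mu<0$, use property 4 of Lemma 2, together with $\tau\|\nabla U\|\le\rho$ and $\|\nabla U\|\le\kappa T^2$. The last term is at most $-2\tau\mu\|\nabla U\|\le24A^2E(T+\kappa)$.

Summing over the samples,

$$
\operatorname{Reg}(\theta)\le56N\kappa^2A^2\,TE.\tag{13}
$$

*Step 3: $E=O(T^{-2})$.* Put $C_0=4NA\kappa$. The lower bound on $L$ gives $\log(4C_0T^2)\le3\log T\le T/2$.

Suppose first that $\rho\le C_0T^2e^{L-\beta}$. Then $T\le L+T/2$, so $T\le2L$. The assumption on $\lambda$ yields

$$
E\le\lambda\rho^2\le C_0^2T^4L^{-6}\le64C_0^2/T^2.
$$

Suppose instead that $\rho>C_0T^2e^{L-\beta}$. Then $\rho\ge8$ and $T=\beta+\log(4\rho)$. Choose a sample with $\mu\ge E/(2N)$. Since $\mu\le AE\|y\|/\rho$,

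$$
\frac{\rho}{2NA}\le\|y\|\le(1+\omega)\kappa T^2.
$$

Thus $1+\omega\ge2\rho/(C_0T^2)>2$, and so $\omega\ge\rho/(C_0T^2)>1$. It follows that

$$
U=\beta+\log\omega\ge T-\log(4C_0T^2)\ge T/2.
$$

Condition 2 of Definition 2 now gives $\|\nabla U\|\ge T^2/(8\kappa)$. Insert these bounds and $\|c\|\le1$ into (12):

$$
\frac{ET^2}{32N\kappa}\le1+4\kappa^2ATE.
$$

Since $T\ge256N\kappa^3A$, the last term is at most half of the left side. Hence $E\le64N\kappa/T^2\le64C_0^2/T^2$.

In both cases, (13) gives $\operatorname{Reg}(\theta)\le2^{16}N^3\kappa^4A^4/T\le C/L$. ∎

Call a layer *benign* if, for every linear model with $J$ of full row rank, the supremum of the regret over convex $1$-Lipschitz losses and local minimizers tends to zero as $\lambda\to0$. Rescaling $J$ only rescales $\lambda$. Proposition 1 and Theorem 2 therefore give the exact threshold.

**Corollary 1.** *For every $r$-dimensional convex body $S$, the least $k$ for which there is a benign $C^1$ layer $\mathbb R^k\to S$ with Jacobian of rank $r$ everywhere is $k=r+1$.*

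The change of regularizer matters too. On $[-1,1]^2$, the logarithmic, entropic and Gaussian-perturbed layers act coordinatewise by a smooth odd function $\varphi$ with positive, bounded derivative. Add the smoothing parameter $\sqrt{1+t^2}$ and use the model of Proposition 1. Choose $R>0$ with $10\lambda R=\varphi'(R)$, and consider

$$
z_1=(R,R),\qquad z_2=(R,-R),\qquad t_1=t_2=0.
$$

The gradients of the weight decay term are $\xi_1=\lambda R(3,7)$ and $\xi_2=-\lambda R(1,3)$. Take $\ell_i(w)=-\langle\xi_i,w\rangle/\varphi'(R)+\|w-w_i\|/20$.

In the coordinates $(w,t)$, the smooth part of the objective is stationary. Its Hessian in $t$ is positive definite because $\langle\xi_i,z_i\rangle>0$, and the norm terms control $w$. So this point is a local minimizer. Moving the first coordinate of $w_2$ to $-1$ shows that its regret is at least $1/20$, for every $\lambda$.

### 3.4 Training Complexity

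We use the following theorem of Jin et al. (2017). Let $f:\mathbb R^P\to[0,\infty)$ have $K$-Lipschitz gradient and Hessian, let $f(0)\le f_0$, and let $0<\zeta\le K$. With probability at least $1-\delta$, perturbed gradient descent started at $0$ returns a point with $\|\nabla f\|\le\zeta$ and $\nabla^2f\succeq-\sqrt{K\zeta}\,I$. It uses

$$
O\Big(Kf_0\zeta^{-2}\log^4\frac{PKf_0}{\zeta^2\delta}\Big)
$$

iterations, with step size at most $1/K$ and perturbations of norm at most $1$.

**Corollary 2.** *Under Assumption 1(a), let $\theta\in\mathbb R^P$, and suppose the losses have $M$-Lipschitz gradients and Hessians. Set $\beta=\max\{2\kappa,C/\epsilon\}$ and $\lambda=\beta^{-6}$. With probability at least $1-\delta$, perturbed gradient descent on (1), started at $0$, returns $\theta$ with $\operatorname{Reg}(\theta)\le\epsilon$. The number of iterations is polynomial in $\kappa$, $N$, $1/\sigma$, $M$, $1/\epsilon$ and $\log(P/\delta)$.*

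*Proof.* We have $\nabla^2\psi\succeq(1+\omega)I/\kappa$, and $\|D^j\psi\|\le(1+\omega)\operatorname{poly}(\kappa,U)$ for $1\le j\le4$. Differentiating the inverse of $\nabla\psi$ gives

$$
\|D^j\nabla\psi^*(y)\|\le(1+\omega)^{-j}\operatorname{poly}(\kappa,U),\qquad j=1,2,3.
$$

The first three derivatives of $(z,t)\mapsto y=z/\tau(t)$ are $O(1+\|y\|)$, and $\|y\|\le(1+\omega)\kappa U^2$. So the first three derivatives of $W$ are bounded by $\operatorname{poly}(\kappa,U)$. The proof of (11) applies at every parameter and gives $U\le\beta+\log(4+4\|\theta\|)$.

Multiply $\operatorname{Reg}$ by a smooth cutoff that equals $1$ for $\|\theta\|\le R$ and $0$ for $\|\theta\|\ge2R$. The modified objective satisfies the quoted hypotheses with $f_0=2N$ and $K=\operatorname{poly}(\kappa,N,M,\beta,\log R)\ge1$. Take $\zeta=\lambda^2/K$.

The number of iterations and the increase of $\|\theta\|$ per iteration are polynomial in the stated quantities and in $\log R$. If $R$ is a sufficiently large polynomial, the iterates therefore never reach the cutoff. The returned point has $\|\nabla\mathcal L_\lambda\|\le\lambda$ and $\nabla^2\mathcal L_\lambda\succeq-\lambda I$. Apply Theorem 2 with $L=\beta$. ∎

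## 4 Concluding Remarks

Feasibility, smoothness and universality do not make a policy class trainable. Once contexts share parameters, every fixed Legendre layer has spurious minima. A steep regularizer and one learned smoothing parameter remove them for interpolating linear models on every convex body, without changing the training objective.

The guarantees concern finite sets of contexts that the model can interpolate. They do not address generalization to new contexts, and the constants are far from practical. For two-layer networks we prove a landscape result, with a layer that has a kink at $t=0$, and give no running time. That result cannot extend unchanged to bias-free networks of depth three or more, where weight decay makes $\theta=0$ a strict local minimizer for every Lipschitz layer. The main remaining question is whether the dependence on $N$ and $\sigma$ can be replaced by the regularity of the optimal policy.
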